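# Momentum Is Necessary: A Tight Analysis of Clipping Algorithms for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping is usually combined with momentum, yet its known guarantees for smooth non-convex problems have the same order with and without momentum. We prove that no choice of step sizes can replace momentum. Say that a method has *horizon* $k$ if each step is a non-negative combination of its last $k$ negative gradients. For $G$-Lipschitz objectives, finding a Goldstein $(\delta,\epsilon)$-stationary point in a dimension-free number of steps requires $k=\Omega(G^2/\epsilon^2)$, which matches the horizon of known algorithms. In particular, plain, normalized and clipped SGD have no dimension-free guarantee. This holds even if step sizes are chosen with full knowledge of the objective, and even with randomized smoothing. For $(L_0,L_1)$-smooth objectives and small $\epsilon$, the optimal complexity at horizon $k$ is $\widetilde\Theta(\Delta L_0/(k\epsilon^2))$, and a randomized form of mixed clipping attains it. All our lower bounds come from one explicit construction.

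## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)\tag{1}$$
for a non-convex function $F$. An algorithm receives either its gradient (the deterministic setting) or an unbiased estimate $\nabla f(x,\xi)$ (the stochastic setting).

Building on the $(L_0,L_1)$-smoothness condition of [2], Zhang, Jin, Fang and Wang [1] analyzed the family
$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad x_{t+1}=x_t-\nu\,\mathrm{clip}(m_{t+1})-(1-\nu)\,\mathrm{clip}(g_t),\tag{2}$$
where $g_t$ is the gradient estimate and $\mathrm{clip}(v)=\min(\eta,\gamma/\|v\|)\,v$. It contains gradient clipping ($\nu=0$), momentum clipping ($\nu=1$) and mixed clipping ($0<\nu<1$). They obtained the same leading complexity for every member. They left open why some schemes work better than others, and expected that an answer would need different smoothness assumptions.

For smooth functions and the criterion $\|\nabla F(x)\|\le\epsilon$, momentum cannot improve the worst-case order, because gradient descent is already optimal [3]. We use the following criterion, which remains meaningful when the landscape has kinks and cliffs.

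**Definition 1.1** ([4, 5]). A point $x$ is *$(\delta,\epsilon)$-stationary* if some convex combination of Clarke subgradients of $F$, taken at points within distance $\delta$ of $x$, has norm at most $\epsilon$.

Randomized algorithms find such points of Lipschitz functions in a number of steps independent of the dimension [5, 6, 7]. These algorithms average many past gradients. Is this averaging needed, or would SGD with well-chosen step sizes do as well? And how much does a longer average buy? We answer both questions.

- We construct a Lipschitz function on which all methods with a short horizon stay in one hyperplane, whatever coefficients they use. No point near this hyperplane is stationary or nearly optimal.
- For Lipschitz objectives, we identify $k=\Theta(G^2/\epsilon^2)$ as the threshold for a dimension-free guarantee. Below it, $\Omega(d)$ steps are needed. With randomized smoothing, the lower bound approaches the known $\sqrt d$ dependence of smoothed SGD.
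- For $(L_0,L_1)$-smooth objectives, we show that horizon $k$ reduces the complexity by exactly a factor $k$, up to logarithms. A form of mixed clipping achieves this.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\partial F$ for the Clarke subdifferential, and $(u)_+=\max(u,0)$. The letter $c$ denotes positive absolute constants. The symbols $\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. We take $x_0=0$ and do not optimize numerical constants.

### 1.1 Related Work

**The role of momentum.** Momentum removes the need for large batches in normalized SGD [8] and accelerates gradient descent when the Hessian is Lipschitz [9]. In smooth convex optimization, step sizes alone recover part of the acceleration [10], so a convincing separation must allow arbitrary step sizes. Drori and Shamir [11] give lower bounds for SGD with adaptive steps on smooth functions. Their $\epsilon^{-4}$ rate is the same as the guarantee for (2).

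**Non-smooth non-convex optimization.** The stochastic subgradient method converges asymptotically on tame functions [12]. Dimension-free finite-time guarantees began with [5, 6]. Cutkosky, Mehta and Orabona [7] obtained the rate $\mathcal O(\Delta G^2/(\delta\epsilon^3))$ with a form of momentum clipping, and Kornowski [13] showed that it is tight for zero-respecting algorithms even without noise. Without momentum, one can run SGD on a randomly smoothed objective at the cost of a factor $\sqrt d$ [14, 15].

**Lower bounds.** Deterministic algorithms have no dimension-free guarantee [16] and need exponentially many queries in $d$ [17]. These results do not apply once the step sizes or query points are random, and they do not distinguish methods with momentum from methods without it. To our knowledge, no earlier result excludes a dimension-free guarantee for randomized SGD.

## 2 Assumptions & Comparisons of Results

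### 2.1 Assumptions

**Assumption 2.1.** $F(x_0)-F^*\le\Delta$, where $F^*=\inf_xF(x)$.

We impose one of the next two conditions.

**Assumption 2.2.** $F$ is $G$-Lipschitz.

**Assumption 2.3.** $F$ is $(L_0,L_1)$-smooth in the sense of [1, Remark 2.3]: whenever $\|x-y\|\le1/L_1$,
$$\|\nabla F(x)-\nabla F(y)\|\le(L_0+L_1\|\nabla F(y)\|)\|x-y\|.$$

**Assumption 2.4.** The samples $\xi$ are independent, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$, and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

Our lower bounds use exact gradients, so they hold for every $\sigma\ge0$.

### 2.2 Comparisons of Results

Table 1 lists the leading terms in the deterministic setting, for fixed $\delta$ and small $\epsilon$.

**Table 1.** Steps needed to find a $(\delta,\epsilon)$-stationary point.

| Methods | $G$-Lipschitz | $(L_0,L_1)$-smooth |
|---|---|---|
| No momentum | $\mathcal O(\sqrt d\,\Delta G^3/(\delta\epsilon^4))$, by smoothing | $\mathcal O(\Delta L_0/\epsilon^2)$ [1] |
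| Horizon $k$, upper bound | $\mathcal O(\Delta G^2/(\delta\epsilon^3))$ for $k=\Theta(G^2/\epsilon^2)$ [7] | $\mathcal O(\Delta L_0/(k\epsilon^2))$ (this paper) |
| Horizon $k$, lower bound (this paper) | $\Omega(d)$ for $k\le cG^2/\epsilon^2$ | $\widetilde\Omega(\Delta L_0/(k\epsilon^2))$ |
| The same, with smoothing (this paper) | $\widetilde\Omega(d^{1/(2+2\theta)})$, where $\theta=\Theta(\epsilon\sqrt k/G)$ | |

On Lipschitz functions, the gap between gradient clipping and momentum clipping is therefore unbounded. On smooth functions, the bound of [1] remains tight for gradient clipping, up to logarithms, even under the weaker criterion. Methods with momentum can improve on it.

## 3 General Analysis of Momentum

We measure momentum by how far back a step can look. For $\rho>0$, let
$$\mathcal G_\rho(x)=\mathrm{conv}\bigcup_{\|x'-x\|_\infty<\rho}\partial F(x').$$

**Definition 3.1.** A method has *horizon $k$* if its iterates satisfy
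$$x_{t+1}=x_t-\sum_{s=\max(0,t-k+1)}^{t}\eta_{t,s}\,g_s,\qquad\eta_{t,s}\ge0,\tag{3}$$
where $g_s$ is the gradient estimate at $x_s$. After $T$ steps it may output any point within distance $\delta$ of $\mathrm{span}(g_0,\dots,g_{T-1})$. It *fails* if the output is not $(\delta,\epsilon)$-stationary. A sequence satisfying (3) with $g_t\in\mathcal G_\rho(x_t)$ for all $t$ is a *$(k,\rho)$-trajectory*.

The coefficients may be unbounded, random, and dependent on $F$ in any way. The output may be any iterate or average of iterates. Here are some examples.

- **Gradient clipping** has horizon 1. So do plain and normalized SGD, AdaGrad-Norm, Polyak steps, exact line search along the negative gradient, and all non-negative step-size schedules.
- **Restarted momentum** has horizon $k$ if the momentum is reset every $k$ steps.
- **Exponential momentum**, as in (2), has horizon about $1/(1-\beta)$ up to a logarithm and a small error. Corollary 3.5 makes this precise.
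- **Randomized smoothing** averages gradients at perturbed points. The tolerance $\rho$ accounts for it.

Our upper bounds use the following variant of (2), which has horizon $k$. It is momentum clipping when $\mu=0$ and mixed clipping when $\mu>0$.

> **Algorithm 1: Randomized clipping with horizon $k$**
>
> **Input:** $x=x_0$, clipping parameters $\eta,\gamma$, weight $\mu$, horizon $k$, number of epochs $E$.
>
> In each epoch, set $M=0$, and for $i=0,\dots,k-1$:
> 1. Compute $g=\nabla f(x,\xi)$ and set $M\leftarrow M+g$.
> 2. Set $x\leftarrow x-\mu\,\mathrm{clip}(g)$.
> 3. If $i<k-1$, draw $s\sim\mathrm{Exp}(1)$ and set $x\leftarrow x-s\,\mathrm{clip}(M)$.
>
> **Output:** the starting point of a uniformly random epoch.

### 3.1 Main Results

Our main theorem gives one function that defeats all trajectories at once.

**Theorem 3.2 [The hard function].** Let $G,\Delta>0$ and $\theta\in(0,1]$. Let $k,T\ge1$ and $d\ge30T$ be integers, and put
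$$\rho=\frac{10^{-4}\Delta}{G\,T^{1+\theta}}.$$
There are a piecewise linear $F:\mathbb R^d\to\mathbb R$ satisfying Assumptions 2.1 and 2.2, a unit vector $v$, and a coordinate hyperplane $\mathcal H\ni0$ such that:

(a) if $F(x)>F^*$ and $g\in\partial F(x)$, then $\langle g,v\rangle\ge10^{-5}\theta G/\sqrt k$;

(b) if $\mathrm{dist}(x,\mathcal H)\le10\Delta/G$, then $F(x)\ge F^*+\Delta/8$;

(c) on every $(k,\rho)$-trajectory, $g_0,\dots,g_{T-1}\in\mathcal H$.

**Theorem 3.3 [Lower bound, Lipschitz setting].** Let $\delta\le\Delta/G$, and suppose that $\theta:=2\cdot10^5\epsilon\sqrt k/G\le1$. For every $1\le T\le d/30$, there is a function satisfying Assumptions 2.1 and 2.2 with the following properties.

(i) Every horizon-$k$ method using exact subgradients fails after $T$ steps.

(ii) Suppose instead that each $g_t$ averages subgradients at points drawn uniformly from balls of radius at most $\delta$ around $x_t$, with at most $Q$ points in total. Then every horizon-$k$ method fails with probability at least $0.99$, provided that
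$$T^{1+\theta}\le\frac{c\,\Delta\sqrt d}{G\delta\sqrt{\log(200dQ)}}.$$

**Theorem 3.4 [Lower bound, smooth setting].** Let $n=\Delta L_0/(k\epsilon^2)\ge2$, and suppose that
$$1\le T\le\frac{c\,n}{\log^2n},\qquad\delta\le\frac{c\,\Delta}{\epsilon\sqrt k\,\log n},\qquad d\ge30T.$$
There is a $C^2$ function satisfying Assumption 2.1, with $\|\nabla^2F\|\le L_0$, on which every horizon-$k$ method using exact gradients fails after $T$ steps.

This function satisfies Assumption 2.3 for every $L_1$. We next treat the family (2) directly.

**Corollary 3.5 [Exponential momentum].** Consider any method
$$x_{t+1}=x_t-\eta_tg_t-\eta_t'm_{t+1},\qquad \eta_t\ge0,\quad 0\le\eta'_t\le\bar\eta,$$
with exact gradients, $m_{t+1}$ as in (2), and $m_0\in\{0,g_0\}$.

(i) If $\epsilon\le cG$ and $\delta\le\Delta/G$, the conclusion of Theorem 3.3(i) holds for this method whenever $d\ge30T$ and
$$T\le c\Big(\frac{\Delta}{\bar\eta G^2}\Big)^{1/3}\exp\Big(\frac{c(1-\beta)G^2}{\epsilon^2}\Big).$$

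(ii) Theorem 3.4 holds for this method with $k=\lceil\log(2+\bar\eta\Delta L_0^2/\epsilon^2)/(1-\beta)\rceil$.

Thus, with polynomially bounded learning rates, a dimension-free guarantee polynomial in $1/\epsilon$ requires $1-\beta$ to be of order $\epsilon^2/G^2$ or smaller, up to a logarithm. On smooth functions, (2) needs $\widetilde\Omega((1-\beta)\Delta L_0/\epsilon^2)$ steps.

**Theorem 3.6 [Convergence of Algorithm 1].** Let $F\in C^1$, let Assumptions 2.1 and 2.4 hold, and put $\epsilon_0=\epsilon/45$. In each case below, Algorithm 1 with $E=\lceil\Delta/(\eta k^2\epsilon_0^2)\rceil$ returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.

(i) Under Assumption 2.2, take $k\ge(G^2+\sigma^2)/\epsilon_0^2$, $\mu=0$, $\gamma=\delta/(50k)$ and $\eta=\gamma/(k\epsilon_0)$. The number of steps is $\mathcal O(k+k\Delta/(\delta\epsilon))$.

(ii) Under Assumption 2.3, take any $k\ge\max(1,\sigma^2/\epsilon_0^2)$ and
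$$\mu=4,\qquad \gamma=\min\Big(\frac\delta{50k},\frac1{16L_1}\Big),\qquad \eta=\min\Big(\frac1{16L_0},\frac\gamma{k\epsilon_0}\Big).$$
The number of steps is
$$\mathcal O\Big(\frac{\Delta L_0}{k\epsilon^2}+\frac{\Delta L_1}{\epsilon}+\frac{k\Delta}{\delta\epsilon}+k\Big).\tag{4}$$

The rate in (i) is due to [7]. We include it to exhibit the matching horizon. For non-differentiable $F$, apply it to the average of $F$ over balls of radius $\delta$, using one perturbed gradient per step. This gives a $(2\delta,\epsilon)$-stationary point, with $\Delta$ replaced by $\Delta+G\delta$.

### 3.2 Proof Sketch

**Proof sketch of Theorem 3.2.** Consider $w+\mathrm{saw}(p-w)$, where $\mathrm{saw}$ is a bounded sawtooth. At large scales this function is just $w$. On the rising parts of the sawtooth, where the slope is 1, its derivative in $w$ is zero. A method that sees only rising parts never changes $w$, and so makes no real progress.

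A random step along $p$ would land on a falling part. We therefore use $2k+1$ coordinates $p_i$ in rotation, one per stage. While stage $j$ is running, the method has forgotten all earlier gradients involving $p_{j+1}$. The gradient of stage $j$ records the phase of $p_{j+1}$ in a fresh coordinate. Stage $j+1$ then selects a sawtooth that is rising at that phase. Recording also moves $p_{j+1}$, so we apply the sawtooth to a linear form that the recording leaves unchanged. The true descent direction is spread over $2k+2$ coordinates, which explains the factor $1/\sqrt k$.

The stages are switched by a zero-chain in the spirit of [3]. If all stages had equal length, the function would not be uniformly Lipschitz. We instead let their lengths follow a tour of a binary tree.

**Proof sketch of Theorem 3.6.** We combine four known ideas: a Lyapunov function of the type used in [1], the restarts of [7], exponential scaling [18], and linear coupling [19] (see also [20]). The momentum steps decrease $F$ in expectation, up to an error controlled by the individual gradients. In the smooth setting, the clipped gradient step pays for this error.

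### 3.3 Tightness and Discussions

**Lipschitz setting.** Theorems 3.3(i) and 3.6(i) determine the necessary horizon up to a constant. For $k=1$, the exponent of $d$ in Theorem 3.3(ii) tends to $1/2$ as $\epsilon/G\to0$. The factor $\sqrt d$ for smoothed SGD therefore cannot be replaced by any smaller fixed power of $d$.

**Smooth setting.** Let $\sigma=0$ and fix $k,\delta,\Delta,L_0,L_1$. For small $\epsilon$, Theorem 3.4 applies and the first term of (4) dominates. The two bounds agree up to a factor $\mathcal O(\log^2n)$.

**Function values.** The separation also holds for global minimization. On the function of Theorem 3.3, property (a) implies that every $(\delta,\epsilon)$-stationary point is within $\delta$ of a global minimizer. Momentum clipping thus nearly minimizes it in a dimension-free number of steps, while gradient clipping stays $\Delta/8$ above the minimum for $\Omega(d)$ steps.

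## 4 Conclusion

We have shown that momentum is necessary for dimension-free non-smooth non-convex optimization by methods of the form (3), and we have determined how much of it is needed. On $(L_0,L_1)$-smooth functions, we have found the optimal speedup at each horizon. This gives a worst-case explanation of the advantage of momentum-based clipping over gradient clipping.

Several questions remain. We do not prove that mixed clipping is strictly better than pure momentum clipping at the same horizon. Our lower bounds do not cover negative coefficients, as in the extragradient method, or coordinate-wise scaling, as in Adam. We also do not know whether the bound $\Omega(d)$ in Theorem 3.3(i) is tight.

## Appendix A Properties of the Hard Function

Fix $k,T,\theta$ and put $\Lambda=6/\theta\ge6$. We work in units where $\rho=1$, and begin with the lengths of the stages.

**Lemma A.1.** There are an integer $N\in[2T,8T]$ and numbers $R_1,\dots,R_N\ge10^4$ such that:

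1. $1/4\le R_{j+1}/R_j\le4$;
2. $\sum_{j\in I}R_j\le\Lambda\max_{j\in I}R_j$ for every interval $I$ of indices;
3. $S:=\sum_jR_j\le4\cdot10^4\Lambda T^{1+\theta}$.

*Proof.* Define integer sequences by $P_0=(0)$ and $P_l=(l,P_{l-1},l,P_{l-1},l)$. The sequence $P_l$ has length $2^{l+2}-3$, its consecutive entries differ by one, and the entry $i$ occurs at most $3\cdot2^{l-i}$ times. Choose $h$ with $T<2^h\le2T$, and set $R_j=10^4\,2^{(1+\theta)P_h(j)}$. Property 1 is immediate.

By induction on $h$, an interval whose largest entry is $l$ lies inside one copy of $P_l$. The ratio of its sum of $R_j$ to its largest $R_j$ is therefore at most $3\sum_{i\ge0}2^{-\theta i}\le6/\theta$. This proves property 2, and property 3 follows by taking the whole sequence. ∎

Let $\mathrm{tri}(u)=\mathrm{dist}(u,4\mathbb Z)$. Let $\mathrm{saw}$ be the continuous 4-periodic function that equals $u$ on $[-3/2,3/2]$ and has slope $-3$ on $[3/2,5/2]$. Define
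$$H(u,q)=\min\{\mathrm{saw}(u-1)+(2+q)_+,\ \mathrm{saw}(u+1)+(2-q)_+\}.$$

**Lemma A.2.** We have $-3/2\le H\le7/2$. At points of differentiability:

1. if $\mathrm{dist}(u,2\mathbb Z)<1/2$, then $\partial_uH=1$;
2. if $u\notin2\mathbb Z$ and $q\cdot\mathrm{tri}'(u)<-2$, then $\partial_uH=1$ and $\partial_qH=0$.

*Proof.* The range follows from $|\mathrm{saw}|\le3/2$, since one of the two positive parts is at most 2. In case 1, both sawteeth have slope 1.

In case 2, suppose first that $u\in(0,2)$ modulo 4 and $q<-2$. The first entry of the minimum is at most $3/2$, and the second exceeds $5/2$. So locally $H=\mathrm{saw}(u-1)$, which has slope 1. The case $u\in(2,4)$, $q>2$ is symmetric. ∎

The variables of our function are
$$w,\qquad(p_i)_{i\in\mathbb Z/(2k+1)\mathbb Z},\qquad(z_j)_{1\le j\le N},\qquad(y_j,r_j)_{0\le j\le N}.$$
Indices of $p$ are always read modulo $2k+1$. We write $e(\cdot)$ for the unit vector of a coordinate. Put $R_{N+1}=R_N$, $U_j=2\sum_{i<j}R_i$, and
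$$u_j=\frac{p_j-y_{j-1}-w}{R_j},\qquad\tilde u_j=\frac{p_j+y_{j-1}+r_{j-1}}{R_j},\qquad q_j=\frac{4000\,r_{j-1}}{R_j}.$$
For $1\le j\le N$, define
$$W_j=\frac{R_j}{100}H(u_j,q_j)+\frac{R_{j+1}}{200}\mathrm{tri}(\tilde u_{j+1}),$$
$$B_j=-U_j+25\Lambda\max_{i<j}\Big(\frac{R_i}2-z_i\Big)_++16(R_{j-1}-z_{j-1})_+-\min(z_j,R_j)+W_j.$$
The second and third terms of $B_j$ are omitted for $j=1$. Finally, let
$$\Phi=\frac w{100}+\min_{1\le j\le N}B_j.$$
Stage $j$ is *active* at a point if it attains this minimum there. Lemmas A.1 and A.2 give
$$-0.015R_j\le W_j\le0.075R_j.\tag{5}$$

**Lemma A.3.** The function $\Phi$ is $35\Lambda$-Lipschitz, $\Phi(0)\le S$, and $\Phi\ge w/100-2S$. For $v_0=e(w)+\sum_ie(p_i)$, we have $\langle\nabla\Phi,v_0\rangle\ge1/200$ almost everywhere.

*Proof.* Adding the Lipschitz constants of the terms gives
$$\tfrac1{100}+25\Lambda+16+1+\tfrac{3\sqrt3}{100}+40+\tfrac{\sqrt3}{200}\le35\Lambda.$$
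By (5), $\Phi(0)\le B_1(0)\le S$ and $B_j\ge-U_j-1.015R_j\ge-2S$. Translation along $v_0$ leaves every $u_j,q_j,z_j$ unchanged. It increases $w/100$ at rate $1/100$ and changes the last term of $W_j$ at rate at most $1/200$ in absolute value. ∎

**Lemma A.4.** Let $1\le a<N$, and suppose that a point $x$ satisfies
$$z_i\ge R_i-1\ \ (i<a),\qquad0\le z_a<R_a-1,\qquad z_{a+1}\le R_a/16,\qquad z_i=0\ \ (i>a+1).$$
Let stage $j$ be active at a point $x'$ with $\|x'-x\|_\infty<1$. Then $j\in\{a,a+1\}$. If $j\ge2$, then $z_{j-1}\ge R_{j-1}/2$ at $x$. Moreover, the second term of $B_j$ vanishes near $x'$, and $z'_a<R_a$, $z'_{a+1}<R_{a+1}$.

*Proof.* We evaluate all $B_j$ at $x'$. Since $z'_i>R_i-2$ for $i<a$, inequality (5) gives
$$B_a\le-U_a+32+1+0.075R_a\le-U_a+0.08R_a.\tag{6}$$

- If $j<a$, then $B_j\ge-U_j-1.015R_j\ge-U_a+0.985R_{a-1}>B_a$.

- If $j\ge a+2$, let $R=\max_{a<i<j}R_i$. For $a<i<j$ we have $z'_i\le R_i/4+1$, so the second term of $B_j$ is at least $5\Lambda R$. Also $\sum_{a\le i<j}R_i\le(4+\Lambda)R$ and $R_a,R_j\le4R$. Hence
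$$B_j\ge-U_a+5\Lambda R-(8+2\Lambda)R-1-0.06R\ge-U_a+9R>B_a.$$

- If $j=a+1$, then $B_j\ge-U_a+16(R_a-z'_a)-2.13R_a$. By (6), this stage can be active only if $z'_a\ge0.86R_a$.

The remaining assertions follow from these bounds and the hypotheses. ∎

## Appendix B Proof of Theorems

### B.1 Proof of Theorem 3.2

A *regular gradient of stage $j$* is a vector of the form
$$\begin{aligned}&-e(z_j)-16\kappa_1e(z_{j-1})+\frac{e(p_j)-e(y_{j-1})}{100}\\&\qquad+40\kappa_2e(r_{j-1})+\kappa_3\frac{e(p_{j+1})+e(y_j)+e(r_j)}{200},\end{aligned}\tag{7}$$
where $\kappa_1\in\{0,1\}$, $\kappa_2\in\{-1,0,1\}$ and $\kappa_3\in\{\pm1\}$. The $\kappa_1$ term is absent for $j=1$. A regular gradient has no $w$-component.

In the situation of Lemma A.4, the gradient of $w/100+B_j$ has this form whenever $\partial_uH(u_j,q_j)=1$. In that case $\kappa_2=\partial_qH(u_j,q_j)$ and $\kappa_3=\mathrm{tri}'(\tilde u_{j+1})$.

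Fix a $(k,1)$-trajectory of $\Phi$. Its *frontier* $a_t$ is the least $j$ with $z_j<R_j-1$ at $x_t$. Let $t_j$ be the first time at which $a_t\ge j-2$, and let $\omega_j$ be the value of $p_j/R_j$ at that time. Call $j$ *decided* if $\mathrm{dist}(\omega_j,2\mathbb Z)\ge1/4$.

**Lemma B.1.** For each $t<T$, the vector $g_t$ is a convex combination of regular gradients. Each belongs to a stage $j$ that is active somewhere in the cube $\|x'-x_t\|_\infty<1$, and satisfies:

1. $j\in\{a_t,a_t+1\}$, and $\kappa_1=1$ if $j=a_t+1$;
2. $\kappa_2=0$ if $j$ is decided;
3. $\kappa_3=\mathrm{tri}'(\omega_{j+1})$ if $j+1$ is decided.

*Proof.* We use induction on $t$. Fix such decompositions at all earlier times. Then $-x_t$ is a non-negative combination of regular gradients. Let $\tau_j$ be the total coefficient of stage $j$ in this combination, with $\tau_{N+1}=0$. It is non-decreasing in time, and (7) gives
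$$\tau_j\le z_j\le\tau_j+16\tau_{j+1}.\tag{8}$$

*Step 1: the active stages.* All $z_j$ are non-decreasing in time, so the frontier is non-decreasing. We have $a_0=1$. For $t\ge1$, earlier gradients have stage at most $a_{t-1}+1$, so $a_t\le a_{t-1}+2$. Thus $a:=a_t\le2t+1<N$.

Any earlier gradient of stage $a+1$ was obtained at frontier $a$, and so has $\kappa_1=1$. Therefore
$$z_a=\tau_a+16\tau_{a+1}<R_a,\qquad z_{a+1}=\tau_{a+1}<R_a/16,\qquad z_i=0\ \ (i>a+1).$$
Lemma A.4 now applies at $x_t$. In addition,
$$\tau_j<R_j\qquad\text{for all }j\ge a.\tag{9}$$

Suppose that a stage $j\ge2$ is active in the current cube. At the first time it was active in a cube, we had $\tau_j=0$. By (8) and Lemma A.4, at that time $\tau_{j-1}=z_{j-1}\ge R_{j-1}/2$. Consequently, at time $t$,
$$\tau_{j-1}\ge R_{j-1}/2.\tag{10}$$

*Step 2: the phases.* Let $j\in\{a,a+1,a+2\}$, so that $t_j\le t$. Gradients obtained before time $t_j$ have stage at most $j-2$. Hence $y_{j-1}=r_{j-1}=0$ at time $t_j$, and stages $j-1$ and $j$ have not yet been used.

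Every step from time $t_j$ to time $t$ starts at a frontier in $[j-2,j]$. The frontier advances by at most two per step, and the horizon is $k$. These steps therefore use only stages in $[j-2k,j+1]$. Indices of $p$ are taken modulo $2k+1$, so among these stages only $j-1$ and $j$ move $p_j$. They are also the only stages that move $y_{j-1}$ or $r_{j-1}$.

Stage $j-1$ moves $p_j$ and $y_{j-1}$ equally, and $w=0$ throughout. Thus, at $x_t$,
$$u_j=\omega_j-\frac{\tau_j}{50R_j}.\tag{11}$$
If $j$ is decided, then $j>1$ because $\omega_1=0$. Properties 2 and 3 at earlier times then give
$$r_{j-1}=-\mathrm{tri}'(\omega_j)\frac{\tau_{j-1}}{200},\qquad\tilde u_j=\omega_j-\mathrm{tri}'(\omega_j)\frac{3\tau_{j-1}}{200R_j}.\tag{12}$$

*Step 3: the new gradient.* At almost every $x'$ in the cube, $\nabla\Phi=\nabla(w/100+B_j)$ for an active stage $j\in\{a,a+1\}$, and all terms of $B_j$ are differentiable. By (9) and (11),
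$$|u_j(x')-\omega_j|\le0.02+3/R_j<1/4.$$

If $j$ is not decided, then $\mathrm{dist}(u_j(x'),2\mathbb Z)<1/2$, and Lemma A.2 gives $\partial_uH=1$.

If $j$ is decided, then $\mathrm{tri}'(u_j(x'))=\mathrm{tri}'(\omega_j)$. By (10) and (12),
$$q_j(x')\,\mathrm{tri}'(u_j(x'))\le-\frac{4000}{R_j}\Big(\frac{R_{j-1}}{400}-1\Big)\le-2.5+0.4<-2.$$
Lemma A.2 gives $\partial_uH=1$ and $\partial_qH=0$.

In both cases the gradient is regular and satisfies property 2. Property 1 follows from Lemma A.4. If $j+1$ is decided, then (9) and (12) yield
$$|\tilde u_{j+1}(x')-\omega_{j+1}|\le0.06+3/R_{j+1}<1/4,$$
which proves property 3.

Since $\Phi$ is piecewise linear and the cube is open, $\mathcal G_1(x_t)$ is the convex hull of the gradients at these points $x'$. This completes the induction. ∎

*Proof of Theorem 3.2.* Replacing $k$ by $\min(k,T)$ does not change the first $T$ steps and only strengthens (a). So assume $k\le T$. Then $\Phi$ has $3N+2k+4\le30T$ variables, and we let it be constant in the remaining coordinates. Put $A=G/(35\Lambda)$ and
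$$F(x)=\max\{A\rho\,\Phi(x/\rho),\,-\Delta/2\},\qquad v=v_0/\|v_0\|,\qquad\mathcal H=\{w=0\}.$$
By Lemma A.1,
$$A\rho S\le1200\,G\rho T^{1+\theta}\le\Delta/8.$$
Lemma A.3 shows that $F$ is $G$-Lipschitz, that $F(0)\le\Delta/8$, and that $F^*=-\Delta/2$. So Assumptions 2.1 and 2.2 hold.

Since $\|v_0\|\le2\sqrt k$, every subgradient at a point with $F>F^*$ satisfies
$$\langle g,v\rangle\ge\frac A{400\sqrt k}=\frac{\theta G}{84000\sqrt k}.$$
This proves (a).

Lemma A.3 also gives $F\ge Aw/100-\Delta/4$. If $|w|\le10\Delta/G$, this is at least $-0.35\Delta$, which proves (b).

In particular, $F(x)=A\rho\Phi(x/\rho)$ within distance $\rho$ of $\mathcal H$. As long as a $(k,\rho)$-trajectory of $F$ stays in $\mathcal H$, the sequence $(x_t/\rho,g_t/A)$ is a $(k,1)$-trajectory of $\Phi$. Lemma B.1 then gives $g_t\in\mathcal H$, and hence $x_{t+1}\in\mathcal H$. Induction proves (c). ∎

### B.2 Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

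*Proof of Theorem 3.3.* Take the function of Theorem 3.2. By (a) and (b), all subgradients within distance $2\delta$ of $\mathcal H$ satisfy $\langle g,v\rangle\ge2\epsilon$. No point within $\delta$ of $\mathcal H$ is therefore $(\delta,\epsilon)$-stationary. Part (i) follows from (c).

If $\zeta$ is uniform in a centered ball of radius at most $\delta$, the spherical cap bound gives
$$\Pr(\|\zeta\|_\infty\ge\rho)\le2d\,e^{-d\rho^2/(2\delta^2)}.$$
The condition in (ii) ensures that $\rho\ge\delta\sqrt{2\log(200dQ)/d}$. With probability at least $0.99$, all $Q$ perturbations then have $\|\zeta\|_\infty<\rho$. On this event the method follows a $(k,\rho)$-trajectory, and (c) applies. ∎

*Proof of Theorem 3.4.* It suffices to treat $d=30T$. Apply Theorem 3.2 with gap $\Delta/2$ and
$$\theta=1/\log_2n,\qquad G=2\cdot10^5\epsilon\sqrt k/\theta.$$
Since $T\le n$, we have $T^\theta\le2$ and $\rho\ge10^{-4}\Delta/(4GT)$.

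Let $\bar F=F*\varphi$, where $\varphi$ is the probability density
$$\varphi(\zeta)=\prod_i\frac2\rho\cos^2(\pi\zeta_i/\rho)\qquad\text{on }(-\rho/2,\rho/2)^d.$$
Then $\bar F\in C^2$. For $\zeta\sim\varphi$, the coordinates of $\nabla\log\varphi(\zeta)$ are independent and centered, with variance $4\pi^2/\rho^2$. For unit vectors $b,b'$, the Cauchy–Schwarz inequality gives
$$|b^\top\nabla^2\bar F(x)b'|=\big|\mathbb E[\langle\nabla F(x-\zeta),b\rangle\langle\nabla\log\varphi(\zeta),b'\rangle]\big|\le\frac{2\pi G}\rho.$$
If the constant in the bound on $T$ is small enough, then
$$\frac{2\pi G}\rho\le\frac{8\pi\cdot10^4G^2T}\Delta\le L_0.\tag{13}$$
Also $\bar F\ge F^*$ and $\bar F(0)\le F(0)+G\rho\sqrt d\le F(0)+\Delta/2$. So $\bar F$ satisfies Assumption 2.1.

The function $F$ has finitely many distinct gradients, so $\nabla\bar F(x)\in\mathcal G_{\rho/2}(x)$. A horizon-$k$ method run on $\bar F$ therefore follows a $(k,\rho)$-trajectory of $F$, and its gradients lie in $\mathcal H$.

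The hypothesis on $\delta$ gives $\delta\le\Delta/G$. Within distance $2\delta$ of $\mathcal H$, the vector $\nabla\bar F$ averages gradients of $F$ taken within distance $2\delta+\rho\le5\Delta/G$ of $\mathcal H$. By (a) and (b), $\langle\nabla\bar F,v\rangle\ge2\epsilon$ there, so the method fails. ∎

*Proof of Corollary 3.5.* The gradients $g_s$ with $s\le t-k$ have total weight at most $\beta^k$ in $m_{t+1}$. Delete their contributions from every step, keeping the same gradients and step sizes, and call the resulting points $\tilde x_t$. These points satisfy (3), and $\|x_t-\tilde x_t\|\le T\bar\eta G\beta^k$ for $t\le T$.

In both settings, $g_t\in\mathcal G_{\rho/2}(x_t)$. So if
$$T\bar\eta G\beta^k\le\rho/2,\tag{14}$$
then $(\tilde x_t,g_t)$ is a $(k,\rho)$-trajectory. All $g_t$ with $t<T$ then lie in $\mathcal H$, and the method fails as before.

For (i), apply Theorem 3.2 with $\theta=1$ and $k=\lfloor G^2/(2\cdot10^5\epsilon)^2\rfloor$. Condition (14) becomes $2\cdot10^4\bar\eta G^2T^3\beta^k\le\Delta$. This follows from the bound on $T$ and $\beta^k\le e^{-(1-\beta)k}$.

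For (ii), inequality (13) reduces (14) to $T\bar\eta L_0\beta^k\le\pi$. This holds for the stated $k$, because $T\le\Delta L_0/\epsilon^2$. ∎

### B.3 Proof of Theorem 3.6

Define
$$\Psi(M)=\max_{\|u\|\le\gamma}\Big\{\langle u,M\rangle-\frac{\|u\|^2}{2\eta}\Big\}.$$
Then $\nabla\Psi=\mathrm{clip}$, a map that is $\eta$-Lipschitz and bounded by $\gamma$. Put $\phi(g)=\langle\mathrm{clip}(g),g\rangle=\min(\eta\|g\|^2,\gamma\|g\|)$. It follows that
$$\Psi(M+g)-\Psi(M)-\langle\mathrm{clip}(M),g\rangle\le\min\{\tfrac\eta2\|g\|^2,\,2\gamma\|g\|\}\le2\phi(g).\tag{15}$$

*The momentum steps.* For $s\sim\mathrm{Exp}(1)$ and $\|u\|\le\gamma$,
$$\mathbb E[F(y-su)-F(y)]=-\int_0^\infty e^{-t}\langle\nabla F(y-tu),u\rangle\,dt=-\mathbb E\langle\nabla F(y-su),u\rangle.\tag{16}$$
All expectations used here and below are finite. In case (ii), this is because $\|\nabla F(x)\|$ grows at most like $(1+\|x\|)e^{L_1\|x\|}$ and $L_1\gamma<1$.

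Consider one epoch. Denote its query points by $x_0,\dots,x_{k-1}$ and its final point by $x_k$. Let $g_i$ be the estimate at $x_i$, and let $M_i=\sum_{l<i}g_l$. By (16) and unbiasedness, the momentum steps change $F$ in expectation by
$$-\sum_{i<k}\mathbb E\langle g_i,\mathrm{clip}(M_i)\rangle\le-\mathbb E\Psi(M_k)+\sum_{i<k}\mathbb E\min\{\tfrac\eta2\|g_i\|^2,\,2\phi(g_i)\},\tag{17}$$
where the inequality follows by summing (15).

*The gradient steps.* These occur only in case (ii). Write $g=\nabla F(x)+\zeta$ and $u=\mathrm{clip}(g)$, so that $\|u\|^2\le\eta\phi(g)$ and $\|u\|\|g\|=\phi(g)$. Integrating Assumption 2.3 along the step gives
$$\begin{aligned}F(x-4u)-F(x)&\le-4\phi(g)+4\|\zeta\|\|u\|+8(L_0+L_1\|g\|+L_1\|\zeta\|)\|u\|^2\\&\le-3\phi(g)+4.5\|\zeta\|\|u\|\\&\le-2\phi(g)+6\eta\|\zeta\|^2.\end{aligned}\tag{18}$$
The second line uses $\eta L_0\le1/16$ and $\gamma L_1\le1/16$. The third uses Young's inequality.

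*Summing over epochs.* In case (i), use (17) and $\mathbb E\|g_i\|^2\le G^2+\sigma^2\le k\epsilon_0^2$. In case (ii), add (18) for each step to (17) and use $\sigma^2\le k\epsilon_0^2$. In both cases,
$$\mathbb E[F(x_k)-F(x_0)]\le-\mathbb E\Psi(M_k)+6\eta k^2\epsilon_0^2.$$
Since $\eta k\epsilon_0\le\gamma$, the definition of $\Psi$ gives $\Psi(M)\ge\eta k\epsilon_0\|M\|-\eta k^2\epsilon_0^2/2$. Summing over the $E$ epochs shows that, for a uniformly random epoch,
$$\frac{\mathbb E\|M_k\|}k\le\frac\Delta{E\eta k^2\epsilon_0}+6.5\epsilon_0\le7.5\epsilon_0.$$

The noise terms are martingale differences, so their average has expected norm at most $\sigma/\sqrt k\le\epsilon_0$. By Markov's inequality,
$$\Big\|\frac1k\sum_{i<k}\nabla F(x_i)\Big\|\le45\epsilon_0=\epsilon$$
with probability at least $4/5$.

The expected path length of the epoch is at most $5k\gamma\le\delta/10$. So all its query points lie within $\delta$ of its starting point with probability at least $9/10$. Both events hold with probability at least $7/10$, and then the output is $(\delta,\epsilon)$-stationary.

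Finally, the number of steps is $Ek\le k+\Delta/(\eta k\epsilon_0^2)$. Substituting the values of $\eta$ gives both stated bounds. ∎
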